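# Convergence of Generalized Linear Model Estimates when the Link Function is Refitted

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to estimate a generalized linear model with an unknown link alternates slope-constrained isotonic regression with a gradient-like step on the parameter. We ask when the parameter converges. With $N$ observations and slopes in $[a,b]$, small steps converge on every data set if $(b-a)/(b+a)<\sin\omega_N$, for an explicit angle $\omega_N\approx\pi/N$. If the inequality is reversed, they fail on some data set from almost every starting point. For `SlIsotron` as published, four observations in the plane can prevent convergence, and whether it converges is undecidable.

## 1 Introduction

When the link of a generalized linear model (GLM) is unknown, one can refit it at every step. Given $w$, let $s$ be the least squares fit to the labels $y$ among functions of the scores $Xw$ with slopes in $[a,b]$. Then move $w$ along $X^\top(y-s)$. This is the update of `SlIsotron` [10], which descends from `Isotron` [11].

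Acharyya and Ghosh [1] arrived at the same direction, which they call `GradMaPr`. They argued that it is the gradient of a convex function, namely a Bregman loss minimized over links, and concluded that the updates converge.

Consider, however, $a=0$, $b=1$ and

$$x_1=(0,0),\quad x_2=(1,-6),\quad x_3=(2,12),\quad x_4=(2,15),\qquad y=(-1,3,-8,12).\tag{1}$$

We shall see that the update has exactly one fixed point, and that nearby iterates spiral away from it. On the other hand, when $a=b$ the method is gradient descent for linear regression. *How much freedom can the link be given before convergence is lost?*

For $N\ge4$, let $\omega_N\in(0,\pi/2)$ solve

$$(N-2)\,\omega+\arctan(2\tan\omega)=\pi .$$

Since $\omega<\arctan(2\tan\omega)<2\omega$, we have $\pi/N<\omega_N<\pi/(N-1)$. We show that the critical value of $\delta=(b-a)/(b+a)$ is exactly $\sin\omega_N$ (Theorems 2 and 3).

| $N$ | 4 | 5 | 10 | 100 | large |
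|---|---|---|---|---|---|
| critical $b/a$ | $5+2\sqrt6$ | 4.64 | 1.92 | 1.065 | $1+2\pi/N+O(N^{-2})$ |

Failure does not need adversarial labels: it can have probability $1-e^{-\Omega(N)}$ under a correctly specified model (Theorem 4). Nor is it limited to oscillation. `SlIsotron` can exactly simulate any recurrent ReLU network with bounded states (Theorem 5).

These results concern convergence of the parameter. They do not contradict the known guarantees that some iterate predicts well.

## 2 Background

**Notation:** $X$ is the $N\times n$ matrix with rows $x_i$, and $\theta=Xw$. We write $t_+=\max(t,0)$. Let $A$ be the adjacent difference matrix, $(A\theta)_j=\theta_{j+1}-\theta_j$, and let $L=AA^\top$. Thus $(L\xi)_j=2\xi_j-\xi_{j-1}-\xi_{j+1}$, with $\xi_0=\xi_N=0$. The condition number of $L$ is $\cot^2(\pi/2N)$, and $L^{-1}$ has positive entries.

**The fit:** Fix $0\le a<b<\infty$. A link $g$ is *admissible* if its difference quotients lie in $[a,b]$. Let $s(\theta)$ be the Euclidean projection of $y$ on $\{g(\theta):g\text{ admissible}\}$.

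Number the observations so that $\theta$ is sorted. For a candidate $s$, define the gaps $d=A\theta$, the rises $e=As$, and the tail sums $r_j=\sum_{i>j}(s_i-y_i)$. By the KKT conditions, $s=s(\theta)$ if and only if

$$\sum_i(s_i-y_i)=0,\qquad ad_j\le e_j\le bd_j,\qquad r_j>0\Rightarrow e_j=ad_j,\qquad r_j<0\Rightarrow e_j=bd_j.\tag{2}$$

In that case $s-y=A^\top r$ and $e=Ay+Lr$. If $r_j=0$, the observations on the two sides of gap $j$ satisfy (2) separately.

**Patterns:** A *pattern* is an ordering of the observations in which every gap is marked *low* ($e_j=ad_j$, $r_j\ge0$), *high* ($e_j=bd_j$, $r_j\le0$) or *free* ($r_j=0$). Let $I$ be the set of gaps that are not free. Let $D$ be diagonal, with $D_j=a$ on low gaps and $D_j=b$ otherwise.

The equations of a pattern read $L_{II}r_I=(Dd-Ay)_I$. They give an affine formula for $s$, valid on a closed polyhedron. These polyhedra cover $\mathbb R^N$, so $s(\cdot)$ is continuous and piecewise affine.

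For a direction $\dot\theta$, put $u=A\dot\theta$ and $\xi_I=L_{II}^{-1}u_I$, with $\xi=0$ outside $I$. Within the pattern,

$$\langle\dot s,\dot\theta\rangle=Q_D(\xi):=\xi^\top DL\xi,\qquad \langle s-y,\dot\theta\rangle=\langle r,L\xi\rangle,\qquad \|\dot s\|^2=(Du)_I^\top L_{II}^{-1}(Du)_I.\tag{3}$$

Hence $\|\dot s\|=O(\|\xi\|)$ for fixed $N,b$, and $s(\cdot)$ is Lipschitz with constant $b\cot(\pi/2N)$.

**Residual inequality:** If $h$ has difference quotients in $[1/b,1/a]$, where $1/0=\infty$, then

$$\langle s-y,h(s)\rangle\le\langle s-y,\theta\rangle.\tag{4}$$

Indeed, (2) gives $r_j\big((Ah(s))_j-d_j\big)\le0$ for every $j$. This inequality is essentially due to [10]; see also [9].

## 3 Formulation

We study the iteration

$$w^{t+1}=w^t-\eta_tF(w^t),\qquad F(w)=X^\top\big(s(Xw)-y\big).\tag{5}$$

A statement holds *for small steps* if, for some $\bar\eta>0$, it holds for every sequence with $0<\eta_t\le\bar\eta$ and $\sum_t\eta_t=\infty$. Any limit of such an iteration is a zero of $F$.

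`SlIsotron` is the case $a=0$, $b=1$, $\eta_t=1/N$, $w^0=0$, run on *normalized* data: $\|x_i\|\le1$ and $y_i\in[0,1]$. Its fit automatically lies in $[0,1]$.

**Lemma 1.** *Let $\ell$ be a nonconstant complex-valued affine function and let $\operatorname{Re}\lambda<0$. Suppose that near every zero of $F$,*

$$\ell(w-\eta F(w))=(1-\eta\lambda)\ell(w)\quad\text{for all }\eta.$$

*If $\bar\eta\operatorname{Lip}(F)<1$, then every convergent orbit of (5) meets $\{\ell=0\}$, and the starting points of such orbits form a null set.*

*Proof.* The hypothesis forces $\ell=0$ at every zero. Along a convergent orbit, $|\ell(w^t)|$ is eventually nondecreasing and tends to zero, so it is eventually zero. Each step of (5) is a bi-Lipschitz bijection, so preimages of null sets are null. □

The lemma applies whenever $F$ has a single zero, near which it is affine with a Jacobian of negative trace. One builds $\ell$ from a left eigenvector.

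### 3.1 Four Observations

**Lemma 2.** *Let $a=0$, $b=1$, $n=2$, $\beta>0$ and $x_4=\dots=x_N$. Suppose $w\mapsto(\theta_2-\theta_1,\theta_4-\theta_3)$ is a bijection and, for all $w$,*

$$\theta_3-\theta_2=(\theta_2-\theta_1)+\beta(\theta_4-\theta_3).\tag{6}$$

*Put $\nu=\big(1,-2,1+\beta,-\tfrac{\beta}{N-3},\dots,-\tfrac{\beta}{N-3}\big)$. Let $y=s^\circ-\lambda\nu$, where $\lambda>0$ and $s^\circ_1<s^\circ_2=s^\circ_3<s^\circ_4=\dots=s^\circ_N$. Then $F$ has exactly one zero. Near it, $F$ is affine and the first three gaps are high, low and high.*

*Proof.* At a zero, $s-y$ is constant on the repeated observations. It is also orthogonal to the constants and to the columns of $X$. Hence $s=s^\circ+\mu\nu$ for some $\mu$.

If $\mu<0$, then $s_1<s_2$, $s_3<s_2$ and $s_3<s_4$. The scores obey the same inequalities, contradicting (6).

If $\mu>0$, the set $U=\{i:s_i\ge s_3\}$ excludes observations 1 and 2. The gap just below $U$ has a positive rise, so its tail sum is at most zero by (2). But that sum is $(\lambda+\mu)\sum_{i\in U}\nu_i>0$.

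Thus $s=s^\circ$, so $\theta_1<\theta_2$ and $\theta_3<\theta_4$. By (6), $\theta_2<\theta_3$. The first three tail sums are $\lambda(-1,1,-\beta)$, which forces $d_1=s^\circ_2-s^\circ_1$ and $d_3=s^\circ_4-s^\circ_3$. These determine $w$. Conversely, this $w$ satisfies (2) with $s=s^\circ$, and the strict signs persist nearby. □

**Theorem 1.** *On the data (1), normalized as $x_i/20$ and $(y_i+8)/20$, `SlIsotron` does not converge. The same holds from every starting point other than $(7,1)$.*

*Proof.* The normalized iteration is (5) on the data (1) with $\eta_t=1/1600$. Lemma 2 applies with $\beta=8$, $\lambda=1$ and $s^\circ=(0,1,1,4)$. The unique zero is $w_*=(7,1)$.

Near $w_*$ the fit is $(0,d_1,d_1,d_1+d_3)$, shifted to have the mean of $y$. Here $d_1=w_1-6w_2$ and $d_3=3w_2$. Therefore

$$F(w)=\frac14\begin{pmatrix}5&-21\\21&-9\end{pmatrix}(w-w_*).\tag{7}$$

The eigenvalues are $-\tfrac12\pm\tfrac{7}{\sqrt2}\,i$, so in Lemma 1 we have $\{\ell=0\}=\{w_*\}$. Finally,

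$$\operatorname{Lip}(F)\le\|X\|_F^2\cot(\pi/8)=414(1+\sqrt2)<1600.$$

The update is therefore injective, and no other point is ever sent to $w_*$. □

## 4 The Threshold

By (3), the fit can move against the scores only in directions where $Q_D$ is negative. We show that below the threshold no such direction is orthogonal to a nonzero residual. Throughout, $N\ge4$ and $\omega=\omega_N$.

### 4.1 A Quadratic Form on a Path

**Lemma 3.** *Let $a>0$, and let $D$ have diagonal entries in $\{a,b\}$.*

*(i) If $\delta<\sin\omega$, then $Q_D(\xi)>0$ for every $\xi\ne0$ such that $\xi$ or $L\xi$ has a zero entry.*

*(ii) If $\delta>\sin\omega$ and the entries of $D$ alternate, then some $\xi$ has $(L\xi)_{N-1}=0$ and $Q_D(\xi)<0$.*

*Proof.* Consider any path with edge weights $c_{jk}>0$, with $\xi=0$ at its two end vertices. Put $c_j=\sum_kc_{jk}$. Let $\rho$ be the spectral radius of the matrix $(c_{jk}/c_j)$ on the interior vertices. Set $\zeta_j=\sqrt{D_j}\,|\xi_j|$ and

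$$\gamma=\frac{2\sqrt{ab}}{a+b}=\sqrt{1-\delta^2}.$$

Since $D_j+D_k\le(2/\gamma)\sqrt{D_jD_k}$,

$$\sum_{\text{edges}}c_{jk}(D_j\xi_j-D_k\xi_k)(\xi_j-\xi_k)\ \ge\ \sum_jc_j\zeta_j^2-\frac2\gamma\sum_{\text{edges}}c_{jk}\zeta_j\zeta_k\ \ge\ \Big(1-\frac\rho\gamma\Big)\sum_jc_j\zeta_j^2.\tag{8}$$

Equality holds when $D$ alternates, $\xi\ge0$ and $\zeta$ is the Perron vector. For the path with $N$ unit edges, the left side is $Q_D(\xi)$.

If an interior $\xi_j$ vanishes, this path splits into two with at most $N-1$ edges each. For both, $\rho\le\cos\frac{\pi}{N-1}<\cos\omega$.

If $(L\xi)_j=0$, then $\xi_j$ is the mean of its neighbours. The two edges at $j$ can be replaced by one of weight $1/2$ without changing the left side of (8). This edge has $p=j-1$ unit edges on one side and $q=N-2-p$ on the other.

On each side, give the vertex at distance $i$ from that side's end the value $\sin i\omega$. These values are positive in the interior. They satisfy the eigenvector equation with eigenvalue $\cos\omega$, except possibly at the endpoints of the light edge. At the endpoint on the first side, when $p\ge1$, the definition of $\omega$ gives

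$$\begin{aligned}3\cos\omega\sin p\omega-2\sin(p-1)\omega&=\sqrt{1+3\sin^2\omega}\ \sin\big(p\omega+\arctan(2\tan\omega)\big)\\&=\sqrt{1+3\sin^2\omega}\ \sin q\omega\ \ge\ \sin q\omega .\end{aligned}$$

That is, $\sin(p-1)\omega+\frac12\sin q\omega\le\frac32\cos\omega\sin p\omega$. The other endpoint is symmetric. By the Collatz–Wielandt bound, $\rho\le\cos\omega$. When $q=0$ we have an exact positive eigenvector, so $\rho=\cos\omega$.

Now (i) follows from (8) because $\gamma>\cos\omega$. Part (ii) follows from the equality case with $q=0$. □

**Lemma 4.** *Let $\delta<\sin\omega$, $\xi\ne0$ and $Q_D(\xi)\le0$. Then $\xi$ has no zero entry. After possibly replacing $\xi$ by $-\xi$, we have $(L\xi)_j>0$ wherever $D_j=a$ and $(L\xi)_j<0$ wherever $D_j=b$.*

*Proof.* The first claim is Lemma 3(i). The off-diagonal coefficients of $Q_D$ are nonpositive. If $\xi$ took both signs, we would get $Q_D(\xi)\ge Q_D(\xi_+)+Q_D((-\xi)_+)>0$. So assume $\xi>0$. We have

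$$\frac{\partial Q_D}{\partial\xi_j}=2D_j(L\xi)_j+\sum_{k=j\pm1}(D_j-D_k)\xi_k .$$

Suppose $D_j=b$ and $(L\xi)_j\ge0$. Lowering $\xi_j$ to the mean of its neighbours does not increase $Q_D$. The resulting vector is nonzero and has $(L\xi)_j=0$, contradicting Lemma 3(i). If $D_j=a$ and $(L\xi)_j\le0$, raise $\xi_j$ instead. □

### 4.2 Below the Threshold

**Theorem 2.** *If $\delta<\sin\omega_N$, then for every data set of $N$ observations, in any dimension, and every $w^0$, the iteration (5) converges for small steps.*

*Proof.* Here $a>0$. The field $F$ takes values in the span of the differences $x_i-x_j$. On that span, the centered score vector $\bar\theta$ determines $w$, and

$$\langle F(w),w\rangle\ge a\|\bar\theta\|^2-\|y\|\|\bar\theta\|.$$

So $F$ has a zero by Brouwer's theorem. Let $K$ be a closed ball centered at a zero and containing $w^0$. We claim that, for some $c>0$,

$$\langle F(w),w-w_*\rangle\ge c\|F(w)\|^2\qquad\text{for all }w\in K\text{ and all zeros }w_*\in K.\tag{9}$$

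*Realizable case.* Suppose $y=g(Xw_*)$ for some admissible $g$ and some $w_*$. Applying (4) with $h=g^{-1}$ gives

$$\langle F(w),w-w_*\rangle\ge\langle s-y,h(s)-h(y)\rangle\ge\|s-y\|^2/b.$$

Thus every zero has $s=y$ and may serve as $w_*$. This proves (9).

*Non-realizable case.* Now $r\ne0$ for every $w$. Fix a pattern. Consider the compact set of pairs $(w,\xi)$ where $w\in K$, the pattern is valid at $Xw$, and $\xi$ is a unit vector supported on $I$.

Wherever $Q_D(\xi)\le0$, Lemma 4 and the signs of $r$ give $\langle r,L\xi\rangle\neq0$. Hence, for large $C$, the function $Q_D(\xi)+C\langle r,L\xi\rangle^2$ has a positive minimum on this set. There are finitely many patterns, so (3) yields $C,c_1>0$ with

$$\langle\dot s,\dot\theta\rangle+C\langle s-y,\dot\theta\rangle^2\ge c_1\|\dot s\|^2$$

throughout $K$.

Put $H(\tau)=\langle F(w_*+\tau(w-w_*)),w-w_*\rangle$ for $\tau\in[0,1]$. Then $H(0)=0$, and $H'+CH^2\ge c_1\|\dot s\|^2$ at all but finitely many points. The factor $E(\tau)=\exp(C\int_0^\tau H)$ is bounded above and away from zero, uniformly in $w,w_*\in K$. Since $(EH)'\ge c_1E\|\dot s\|^2$,

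$$H(1)\ge c_2\int_0^1\|\dot s\|^2\,d\tau\ge c_2\|s(Xw)-s(Xw_*)\|^2 .$$

As $F(w)=X^\top(s(Xw)-s(Xw_*))$, this proves (9).

If $\eta_t\le c$ and $w^t\in K$, then (9) gives

$$\|w^{t+1}-w_*\|^2\le\|w^t-w_*\|^2-c\eta_t\|F(w^t)\|^2$$

for every zero $w_*\in K$. The orbit therefore stays in $K$, and $\sum_t\eta_t\|F(w^t)\|^2<\infty$. Some subsequence tends to a zero. The distance to that zero is nonincreasing, so the whole sequence converges. □

### 4.3 Above the Threshold

**Theorem 3.** *If $\delta>\sin\omega_N$, there is a data set of $N$ observations on which, for small steps, the iteration (5) fails to converge from almost every $w^0$.*

*Proof.* By Lemma 1, it suffices to produce a unique zero near which $F$ is affine with a Jacobian of negative trace.

*Case $a>0$.* Let $D$ alternate. Put $\sigma_j=1$ where $D_j=a$, and $\sigma_j=-1$ otherwise. Lemma 3(ii) gives $u=L\xi$ with $u^\top L^{-1}Du<0$ and $u_{N-1}=0$. Perturb $u_{N-1}$ so that the inequality persists and the numbers $\sigma_ju_j$ take both signs.

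We can then choose $r\perp u$ with all $\sigma_jr_j>0$. Since $r$ takes both signs, we can also choose $d\perp r$ with all $d_j>0$. Let the columns of $M$ be a basis of $r^\perp$. Take the first column to be so large a multiple of $u$ that $J=M^\top L^{-1}DM$ has negative trace. Choose $X$, $s^\circ$, $y$ and $w_*$ with

$$AX=M,\qquad As^\circ=Dd,\qquad \nu=A^\top r,\qquad y=s^\circ-\nu,\qquad Mw_*=d .$$

By (2), $s(Xw_*)=s^\circ$, so $F(w_*)=M^\top r=0$. All gaps are positive and all tail sums are nonzero. Hence $F(w)=J(w-w_*)$ near $w_*$.

Let $w'$ be any zero, with fit $s'$. Orthogonality gives $s'=y+\lambda\nu$ for some $\lambda$. Write $Xw_*=h(s^\circ)$ and $Xw'=\tilde h(s')$, where $h$ and $\tilde h$ are inverses of admissible links. Recall that $X^\top\nu=0$.

If $\lambda<1$, strict monotonicity of $\tilde h$ and (4) at $w_*$ give

$$0=\langle\nu,\tilde h(s')\rangle<\langle\nu,\tilde h(s^\circ)\rangle\le0.$$

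If $\lambda>1$, strict monotonicity of $h$ and (4) at $w'$ give

$$0=\langle\nu,h(s^\circ)\rangle<\langle\nu,h(s')\rangle\le0.$$

Both are impossible, so $s'=s^\circ$. This vector is strictly increasing, so $Xw'$ is sorted, and (2) forces $Mw'=d$. Thus $w'=w_*$.

*Case $a=0$.* Rescale $X$ so that $b=1$, and use Lemma 2. Near the zero, $\langle\dot s,\dot\theta\rangle$ equals

$$(u_1,\ u_1+\beta u_3,\ u_3,\ 0,\dots,0)\,L^{-1}\,(u_1,0,u_3,0,\dots,0)^\top .$$

The coefficient of $u_1^2$ does not depend on $\beta$, while those of $u_1u_3$ and $u_3^2$ grow linearly in $\beta$. So the form is indefinite for large $\beta$. Taking the first column of $X$ to be a large multiple of a negative direction makes the trace negative. □

## 5 Correctly Specified Case

Let $\mathcal Y\subset\mathbb R^4$ be the set of labels allowed by Lemma 2 for the design in (1). It is an open cone, invariant under adding constants. For labels in $\mathcal Y$, the unique zero is a linear function of the centered labels, and (7) holds near it.

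**Theorem 4.** *Let $a=0$ and $b=1$. For each $k\ge1$ there are a design with $N=5k+2$ and $n=2k+1$, a parameter $w_\circ$ and an admissible link $g$ with the following property. If $y=g(Xw_\circ)+\varepsilon$ with standard Gaussian noise, then with probability $1-e^{-\Omega(N)}$ the iteration (5), for small steps, fails to converge from almost every $w^0$.*

*Proof.* Form groups $j=0,\dots,2k+1$. All observations in group $j$ have first coordinate $jR$, where $R=C\sqrt N$ for a large constant $C$. Each of the groups $2,4,\dots,2k$ is a copy of the design (1), placed in two coordinates of its own. The remaining groups are single observations. All unspecified coordinates are zero.

Let $w_\circ$ be the first basis vector. Let $g$ have slope 1 up to $R$ and slope $1/2$ afterwards. With probability $1-e^{-\Omega(N)}$, we have $\|\varepsilon\|\le2\sqrt N$ and some copy has labels in $\mathcal Y$. Call this copy *bad*.

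Consider any zero $w$, and put $\mu=g(Xw_\circ)$ and $h=g^{-1}$. Since $X^\top(s-y)=0$, inequality (4) gives $\langle s-y,h(s)-h(\mu)\rangle\le0$. The slopes of $h$ lie in $[1,2]$, so $\|s-\mu\|\le2\|\varepsilon\|$.

For large $C$, the groups therefore appear in order, with positive rises between them. By (2), the tail sums between groups are nonpositive. The first coordinate of $F(w)$ is $R$ times their sum, so they all vanish. Each copy is thus at a zero of its own field. In particular, the two weights of the bad copy are uniquely determined and are $O(\sqrt N)$.

The rise from group 0 to group 1 shows that $w_1R\ge R-O(\sqrt N)$. The two gaps bordering the bad copy then have length at least $R-O(\sqrt N)$ and rise $R/2+O(\sqrt N)$. The implied constants do not depend on $C$. So for large $C$ these gaps remain free near $w$, and there the bad copy's weights evolve by (7). Lemma 1 applies. □

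## 6 Undecidability

For normalized data and a fixed 1-Lipschitz link, the averaged field $F/N$ is 1-Lipschitz. Refitting removes this bound. A staircase of $k$ alternating low and high gaps amplifies a change in the scores by a factor of order $k$. We use this to build ReLU units of arbitrary gain from normalized data.

**Theorem 5.** *Let $\Phi(v)=\sum_jp_j(\langle q_j,v\rangle-c_j)_+$ be a map of $\mathbb R^m$ with rational coefficients. Let $v^0$ be a rational point whose orbit $v^{t+1}=\Phi(v^t)$ stays in $[0,1]^m$. One can compute a normalized rational data set in dimension $m+2$, and $\epsilon>0$, for which the iterates of `SlIsotron` have the form*

$$w^{t+2}=(\alpha_{t+2},\ \epsilon^2,\ \epsilon^2v^t)\qquad(t\ge0).$$

*They converge if and only if $v^t$ converges.*

*Proof.* Put $V=(1,v)$. On the box $\{1\}\times[0,1]^m$, the recursion is $V\mapsto V-f(V)$, where $f(V)=(0,v-\Phi(v))$. This $f$ is a finite sum of units $p(\langle q,V\rangle-c)_+$. By increasing $c$ and the first entry of $q$ together, we may assume $\langle q,V\rangle>0$ on the box.

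We choose, in order, a large absolute integer $P$, a large integer $l$, a large $B$ and a small $\epsilon$. Each requirement below is an explicit inequality on a box, so the choices are effective. Put $k=l^2+1$. Let $G$ be $4k+2$ times the number of units, and let $N=(2P+3)G$.

Write features as $(x_0,z)$. For now, suppose $w=(\alpha,\epsilon^2V)$ with $V$ in the box and $\alpha\in[0.21,0.5]$.

*One unit.* Put $\hat q=q/l$ and $\hat p=Np/(kl)$. Both are $O(1/l)$. Form a block consisting of:

- a staircase of $k$ pairs $((i-1)\epsilon,\hat q),\ (i\epsilon,-\hat q)$, for $i=1,\dots,k$, whose $2k$ labels are $\epsilon^2B(1,-2,2,\dots,-2,2,-1)$;
- $2k$ copies of an output point $((k+1)\epsilon,\hat p)$ with label $\epsilon^2lc$.

For small $\epsilon$, the scores are in the order listed. Put $\tau=\langle\hat q,V\rangle$ and $\lambda=l(\langle q,V\rangle-c)_+$. We claim that the fit of this block alone is

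$$\epsilon^2\big((2i-k-1)\tau-\lambda/2\big)\ \text{ on pair }i,\qquad \epsilon^2(lc+\lambda/2)\ \text{ on the output points}.$$

We check (2). The residuals sum to zero. Inside a pair, the rise is zero and the tail sum is $\epsilon^2(B+O(1))$. Between pairs, the rise equals the gap $2\epsilon^2\tau$ and the tail sum is $\epsilon^2(-B+O(1))$. The $O(1)$ terms do not depend on $B$, so both signs are correct for large $B$.

The gap before the output points has tail sum $\epsilon^2k\lambda$ and rise $\epsilon^2l(c-\langle q,V\rangle)_+$. This rise vanishes when $\lambda>0$. It is smaller than the gap, which is $\alpha\epsilon+O(\epsilon^2)$. The claim follows.

The two points of a pair have equal fits and opposite $z$. So the block contributes

$$\epsilon^2\big(k\lambda\hat p-(4k-2)B\hat q\big)$$

to the $z$-part of $F$. To cancel the constant term, add a second block with the points $(0,-\hat q)$ and $(\epsilon,\hat q)$, labelled $\epsilon^2(2k-1)B$ and $-\epsilon^2(2k-1)B$ respectively. Its fit is zero. Together, the two blocks contribute exactly $\epsilon^2Np(\langle q,V\rangle-c)_+$.

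Their contribution to the $x_0$-part is $\sum_jr_j(Ax_0)_j$. It is a nonnegative continuous function of $V$ alone, of size $O(\epsilon^3)$.

*Assembly.* Number all the blocks. Translate $(x_0,y)$ in block $j$ by $(0.9+j(k+2)\epsilon,\ 0.52+j\epsilon/10)$. Since its residuals sum to zero, its contribution does not change. Then add:

- two *anchors*, each repeated $PG$ times, at $(x_0,y)=(-1,0)$ and $(0,0.5)$, with $z=0$;
- two *starters*, each repeated $G$ times, at $(x_0,y)=(0.93,0.525)$ and $(0.99,0.53)$, with $z=z',z''$ to be chosen.

*The first two steps.* At $w^0=0$, the fit is the mean label $\bar y$. Call its residual vector $\rho^0$. We require

$$\textstyle\sum_i\rho^0_iz_i=0,\tag{10}$$

so that $w^1=(\alpha_1,0)$. For large $P$, the quantities $\bar x_0$, $\bar y$ and $\alpha_1$ are arbitrarily close to $-1/2$, $1/4$ and $1/8$.

At $w^1$, the line $\bar y+\alpha_1(x_0-\bar x_0)$ has negative residuals everywhere except at the left anchor. By (2) it is the fit. Call its residual vector $\rho^1$. Then $\alpha_2$ is close to $7/32\in(0.21,0.5)$, and we require

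$$\textstyle-\frac1N\sum_i\rho^1_iz_i=\epsilon^2(1,v^0).\tag{11}$$

Neither $\rho^0$ nor $\rho^1$ depends on the $z_i$. At the two starters, $(\rho^0,\rho^1)$ is close to $(-0.275,-0.09625)$ and $(-0.28,-0.09375)$, which are linearly independent. So (10) and (11) have a rational solution $z',z''$ of size $O(1/l+\epsilon^2)$. For large $l$ and small $\epsilon$, all the data are normalized.

*Later steps.* Let $w=(\alpha,\epsilon^2V)$ as above. Taken alone, the two anchors have fits $1/4\mp\alpha/2$, and each starter is fitted exactly. The gaps between the parts are as follows.

| Gap | Length at least | Rise |
|---|---|---|
| right anchor to first block | $0.9\alpha-O(\epsilon)$ | $0.27-\alpha/2+O(\epsilon)$ |
| between blocks | $\alpha\epsilon-O(\epsilon^2)$ | $\epsilon/10+O(\epsilon^2)$ |
| before either starter | $0.03\alpha-O(\epsilon)$ | $0.005+O(\epsilon)$ |

Every rise lies strictly between zero and the length of its gap. The separate fits therefore satisfy (2) jointly. One step sends $V$ to $V-f(V)$, and sends $\alpha$ to

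$$\alpha+\frac{P}{4P+6}\Big(\frac12-\alpha\Big)-\chi(V),$$

where $\chi$ is continuous and $0\le\chi=O(\epsilon^3)$. This keeps $\alpha$ in $[0.21,0.5]$, so the argument repeats. The update is a contraction in $\alpha$, so $\alpha_t$ converges whenever $v^t$ does. □

**Corollary 1.** *There is a fixed dimension in which no algorithm decides, given normalized rational data, whether `SlIsotron` converges.*

*Proof.* Let $\operatorname{sat}(t)=t_+-(t-1)_+$. Siegelmann and Sontag [12] construct a fixed rational map $v\mapsto\operatorname{sat}(Wv+c)$ and a computable encoding of Turing machines as rational initial states in the unit cube, with the following property. If the machine does not halt, a designated coordinate $v_1$ is always 0. If it halts, $v_1$ is 0 until a step at which it equals 1.

Add coordinates $h$ and $o$, both initially 0, and use the updates

$$h\mapsto\operatorname{sat}(h+v_1),\qquad o\mapsto\operatorname{sat}(1-o-h),\qquad v\mapsto\operatorname{sat}(Wv+c-Ch\mathbf 1),$$

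with $C$ large. If the machine halts, the orbit is eventually constant. Otherwise $o$ alternates between 0 and 1 forever. Apply Theorem 5. □

## 7 Discussion and Related Work

**The gradient claim:** The Jacobian in (7) is not symmetric, so $F$ is not the gradient of any function. Theorem 4 of [1], and the convergence claim drawn from it, therefore fail. The error is in their Corollary 2, which asserts that weighted isotonic regression does not depend on the weights. With weights $(\mu,1-\mu)$, the increasing fit to $(1,0)$ is $(\mu,\mu)$.

**A convergent replacement:** The joint convexity theorem of [1] is correct, and for $a=0$, $b=1$ the true gradient is easy to compute. Write their potential as $\phi(t)=t^2/2+\psi(t)$ with $\psi$ closed and convex. Restricting its domain to $Y=[\min_i y_i,\max_i y_i]$ cannot increase the loss. The loss minimized over links is then

$$\inf_\psi\max_{s\in Y^N}\Big\{\langle s-y,\theta\rangle+\tfrac12\|y\|^2-\tfrac12\|s\|^2+\sum_i\big(\psi(y_i)-\psi(s_i)\big)\Big\}.$$

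Sion's theorem exchanges the two operations. By the Hardy–Littlewood–Pólya theorem, the infimum of the last sum is $0$ if $s$ lies in the convex hull $\mathcal P$ of the permutations of $y$, and $-\infty$ otherwise. So the gradient in $\theta$ is $\operatorname{Proj}_{\mathcal P}(\theta)-y$, computable in $O(N\log N)$ time [5]. This is an instance of weak transport duality [8], and we claim no novelty for it.

**Guarantees:** The analyses of [10, 11] show that some iterate predicts well. Zarifis et al. [13] prove agnostic error bounds for a variant under distributional assumptions. Hu, Tian and Yang [9] obtain guarantees for arbitrary labels by combining many iterates. Bateni et al. [4] obtain a single model by a fixed point argument and finite search. None of these determines when (5) converges, and we know of no earlier counterexample or threshold.

With no upper bound on the slope, the field is discontinuous and may have no zero [3]. That is a different obstruction: in Theorems 1 and 3 the field is Lipschitz and has exactly one zero.

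**Method:** Testing a Jacobian only on directions orthogonal to the field is the classical first-order approach to pseudomonotonicity [7]. Our contribution there is Lemmas 3 and 4, which locate where the test fails for this projection. Other learning dynamics are known to simulate computation, including online gradient descent [6] and replicator dynamics in games [2]. The staircase construction appears to be new.

**Limitations:** We do not settle the boundary case $\delta=\sin\omega_N$. The step bound in Theorem 2 depends on the data and the starting point. Theorem 4 uses a constructed design whose dimension is proportional to $N$. It says nothing about random designs of fixed dimension.

## 8 Conclusion

Refitting the link preserves convergence on all data sets only while the ratio of its extreme slopes stays below $(1+\sin\omega_N)/(1-\sin\omega_N)$, which is about $1+2\pi/N$. Beyond this ratio, the only fixed point can be unstable. For `SlIsotron`, no algorithm can tell from the data whether the iterates will settle.
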